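# Multiplicative Updates Can Need Non-Elementary Time in Congestion Games with Ties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg, Piliouras and Tardos showed that multiplicative-weights learning leads to weakly stable equilibria in every congestion game, and to pure equilibria in almost every one. We show that in games with exact ties, the time after which play stays near equilibrium has no elementary bound, even when the limit is a strict pure equilibrium.

Our main example has $O(h)$ players, polynomially many facilities, and nondecreasing $O(h)$-bit costs. From the uniform start, with probability at least 0.99, play converges to a pure equilibrium. Yet for a time given by a tower of twos of height $2^h-1$, its expected social cost is at least $2^h$ times that of the *worst* pure equilibrium. Non-elementary delays also occur in singleton cost-sharing games from the uniform start, and in restricted load balancing with affine costs from an open set of non-uniform starts. The bounds hold for the replicator dynamic and for Hedge with sampled or expected costs, at any common constant learning rate of at most 1.

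**Keywords:** Learning Theory, Congestion Games, Price of Anarchy, Lower Bounds

## 1. INTRODUCTION

Learning can predict better outcomes than equilibrium analysis does. Kleinberg, Piliouras and Tardos [7] studied the multiplicative-weights algorithm Hedge [5] in congestion games. They proved that its continuous-time limit converges, from almost every start, to what they call weakly stable equilibria. For almost all costs these equilibria are pure. When the limit is pure, its quality is governed by the pure price of anarchy, which can be far smaller than the mixed one. These theorems give no bound on how long the players must wait.

To see what can go wrong, consider $K$ pairs of players who share a hub of total cost 1. Pair $k$ also has a facility of its own, of total cost $1/(2(K-k+1))$, and users of a facility split its cost equally. Once pairs $1,\dots,k-1$ have left the hub, a member of pair $k$ gains nothing by leaving alone, but both gain by leaving together.

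Suppose that this happens at time $T$. Until then leaving was a bad idea, so Hedge gives it probability exponentially small in $T$. From then on, a player learns to leave only from the rare rounds in which its partner leaves. The next departure therefore comes at a time exponential in $T$, and each further pair adds a level to a tower.

**Our question.**
Can the convergence guarantee of [7] for all congestion games be made quantitative? In particular, when Hedge does converge to a pure equilibrium, how soon does it perform as well as pure equilibria do?

**Our results.**
Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. A function is *elementary* if a fixed number of iterated exponentials bounds it. We rule out elementary answers to both questions.

Throughout, each player has two strategies, costs are scaled to $[0,1]$, and all players use the same constant learning rate $\eta\le1$. Time $t$ corresponds to $t/\eta$ rounds. Each statement holds with probability at least 0.99 for sampled play, and with certainty for expected costs and for the replicator dynamic.

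- **General congestion games (Theorem 6.1).** There are games with $O(h)$ players, polynomial description length and nondecreasing costs in which play converges from the uniform start to a strict pure equilibrium. Until time $\mathrm{tow}(2^h-1)$, its expected social cost is at least $2^h$ times that of every pure equilibrium.
- **Cost sharing (Theorem 5.2).** There are singleton cost-sharing games with $O(K\log K)$ players in which play converges from the uniform start to a strict pure equilibrium, but fails to be a $1/20$-Nash equilibrium at some time after $\mathrm{tow}(K)$.
- **Load balancing (Theorem 4.1).** With $n$ unit jobs, two admissible machines per job, and increasing affine costs, the last job movement can occur after time $\mathrm{tow}(\lfloor\log_2 n\rfloor)$. This result needs a non-uniform start, with initial log-odds of size up to $2^{O(n)}$.

Our games have exact ties, as games with integer costs often do, so we claim nothing about generic costs. Our bounds do not concern the *first* visit to an approximate Nash equilibrium, since the delays take place near non-strict equilibria. They do not cover the variant of Hedge with added noise in [7, Section 5]. We prove no matching upper bound.

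**Our techniques.**
We isolate the mechanism of the hub example in a structure that we call a *relay*, and show that play follows a relay on a deterministic schedule. Two moment estimates absorb all of the randomness, so one proof covers all three processes.

With increasing machine costs, we use two earlier departures to release each pair, and the relay becomes a binary tree. For a tower of exponential height, we reuse pairs along a Gray code. Three further players then keep the social cost high until the code has been traversed.

**Related work.**
The limit behavior of multiplicative updates in potential games was developed further in [11, 13]. The analogous question for regret matching is studied in [9].

The closest lower bounds are those of Anagnostides, Panageas, Patris and Sandholm [1], who build on [12]. They show that follow-the-regularized-leader, including Hedge, can need $2^{\Omega(m\log m)}$ rounds in $m\times m$ potential games. They also show that fictitious play can need $2^{\Omega(2^n)}$ rounds with $n$ two-strategy players. Their bounds hold already for the first visit to an approximate equilibrium. They are also the largest bounds we know on the time these dynamics need to settle in potential games with payoffs of polynomial bit length, and for that quantity we replace them by towers. Each step of their paths multiplies the elapsed time, whereas each of ours exponentiates it. Embedding a long hypercube path in a potential, and steering the uniform start to the beginning of a path, are ideas that appear in [1].

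Cai et al. [4] identified failure to forget as a cause of slow last-iterate convergence in zero-sum games. Li et al. [8] chained delays caused by small softmax probabilities in policy gradient methods. In general games, replicator dynamics can simulate universal computation [3, 6]; those results are not about potential games. Our hub game is a paired version of the price-of-stability example of Anshelevich et al. [2].

## 2. MODEL AND PRELIMINARIES

**Congestion games.**
A strategy is a set of facilities. A facility $e$ with $x$ users costs each of them $c_e(x)$, and the cost $c_i(s)$ of player $i$ is the sum over its facilities. The social cost is $\sum_i c_i(s)$. A unilateral deviation changes the deviator's cost and the potential $\sum_e\sum_{x=1}^{\mathrm{load}(e)}c_e(x)$ by the same amount [14].

We have $n$ players with two strategies each, and $c_i(s)\in[0,1]$. The *gain* of $i$ at $s$ is the decrease in its cost if it alone switches strategy.

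**Hedge and the replicator dynamic.**
Let $x_{i\sigma}(t)$ be the logarithm of the ratio between the probabilities that player $i$ assigns to $\sigma$ and to its other strategy $\bar\sigma$. Our three processes all have the form

$$\dot x_{i\sigma}(t)=\mathbb E_{s\sim\mu_t}\big[c_i(\bar\sigma,s_{-i})-c_i(\sigma,s_{-i})\big].\tag{1}$$

- In the *replicator dynamic*, $\pi_t$ is the product of the current mixed strategies, and $\mu_t=\pi_t$.
- In *Hedge with expected costs*, time is divided into rounds of length $\eta\in(0,1]$. Here $\pi_t$ is the product of the mixed strategies at the start of the current round, and $\mu_t=\pi_t$.
- In *sampled Hedge*, $\pi_t$ is defined in the same way. One profile is drawn from it in each round, and $\mu_t$ is the point mass on that profile.

The last process is Hedge$(\varepsilon)$ of [7], with $\eta=-\ln(1-\varepsilon)$. In all three, $|\dot x_{i\sigma}|\le1$. The first two are deterministic, so for them any event of positive probability is certain.

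The *margin* of $i$ toward a profile $s$ is $x_{is_i}$. The *time spent* on a set $X$ of profiles is $\int\mu_t(X)\,dt$. We write $\mu_t(i\sigma)$ for the mass of the profiles in which $i$ plays $\sigma$.

**LEMMA 2.1.** *For every deterministic continuous function $\psi$ and every $T\le\infty$,*

$$\mathbb E\int_0^T\mu_t(i\sigma)\,\mathbf 1[x_{i\sigma}(t)\le-\psi(t)]\,dt\ \le\ \int_0^T e^{1-\psi(t)}\,dt .$$

PROOF. If the indicator is 1, then $x_{i\sigma}\le1-\psi(t)$ held at the start of the round. This latter event is determined before the draw. On it, $\mu_t(i\sigma)$ has conditional mean $\pi_t(i\sigma)\le e^{1-\psi(t)}$. For the replicator dynamic the bound holds pointwise. □

Let $Z(d,T)$ be the sum of these random integrals over all $(i,\sigma)$, with $\psi\equiv d$. Then $\mathbb E Z(d,T)\le2nTe^{1-d}$.

**LEMMA 2.2.** *Let $N_{i\sigma}(t)=\int_0^t(\mu_\tau(i\sigma)-\pi_\tau(i\sigma))\,d\tau$.*

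*(a) For $S\le T$, we have $\mathbb E(N_{i\sigma}(T)-N_{i\sigma}(S))^2\le T-S$.*

*(b) With probability at least 0.999, $|N_{i\sigma}(t)|\le t/40+200$ for all $t$.*

PROOF. A part of a round of length $\ell\le1$ contributes a martingale difference of size at most $\ell$, which gives (a). By Hoeffding's lemma, $\exp(\pm N_{i\sigma}(t)/20-t/800)$ are supermartingales at round boundaries. By the maximal inequality, (b) fails at some boundary with probability at most $2e^{-10}$. Between boundaries $N_{i\sigma}$ is linear. □

## 3. RELAYS

**Definition.**
Designate some of the players as *runners*. Profiles in this section list only the runners' strategies, and each condition must hold whatever the other players do.

Fix a profile $s^0$ and pairs of runners $P_1,\dots,P_K$, and put $P_k=\emptyset$ for $k>K$. Obtain $s^k$ from $s^{k-1}$ by switching the members of $P_k$. Let $F_k$ be the set of profiles that agree with $s^{k-1}$ outside $P_k$.

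The first $q$ pairs are *sources*, where $1\le q<K$. A function $\alpha$ records the stage that releases each pair. We require that:

- $\alpha(k)=0$ for $k\le q$, and $\alpha(q+1)=1$;
- $\alpha$ is strictly increasing from $q+1$ on, with $\alpha(k)=k-1$ for $k>K$, so that $\alpha(k)<k$ always;
- pairs that share a player have disjoint intervals $[\alpha(k),k]$.

Call $P_j$ *armed in stage $k$* if $\alpha(j)<k\le j$. These data form a *$\gamma$-relay* if the following hold for all $k\ge1$.

- **(R1)** On $F_k$, no runner outside $P_k$ has positive gain.
- **(R2)** Members of $P_k$ have gain 0 at $s^{k-1}$ and gain at most $-\gamma$ at $s^k$.
- **(R3)** A runner in no pair that is armed in stage $k$ has gain at most $-\gamma$ at $s^{k-1}$.
- **(R4)** Members of $P_k$ have gain 0 on $F_j$ whenever $\max(1,\alpha(k+1))\le j<k$.

By (R3) for $k=K+1$, every runner strictly prefers its strategy at $s^K$. The *height* $H$ of the relay is the number of applications of $\alpha$ needed to take $K$ to 0.

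**The schedule.**
Given $D$ and $\Lambda\ge2$, define $U_0=0$, $L_k=e^{d_k/2}$ and $U_k=e^{4u_k}$, where

$$d_k=(10\Lambda)^{k-1}D,\qquad u_k=\Lambda d_k\qquad(k\le q),$$

$$d_k=\gamma L_{\alpha(k)}/4,\qquad u_k=2U_{\alpha(k+1)-1}\qquad(k>q).$$

Up to an additive constant, $d_k$ and $u_k$ will bound the margins of pair $k$ when its turn comes. A state is *$(D,\Lambda)$-prepared* if the margins toward $s^0$ lie in $[d_k,u_k]$ for members of each source $P_k$, and in $[D,\Lambda D]$ for all other runners.

Stage $k$ consists of a *waiting phase* $[U_{k-1},L_k]$ and a *switching phase* $[L_k,U_k]$. Play is *stray* if it differs from $s^{k-1}$ in the waiting phase, or lies outside $F_k$ in the switching phase.

**THEOREM 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose that a game has a $\gamma$-relay, and that $D\ge C_0(q\ln\Lambda+\ln(n/\gamma))$. Then $L_K\ge\mathrm{tow}(H)$. From any $(D,\Lambda)$-prepared state, with probability at least 0.999:*

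1. *In each waiting phase $k$, every runner has margin at least $d_k-1$ toward $s^{k-1}$.*
2. *In each switching phase $k$, every runner outside $P_k$ has margin at least $d_{k+1}-1$ toward $s^{k-1}$.*
3. *The total time spent on stray play is at most $1/2$.*

*In particular, the runners' mixed strategies converge to $s^K$.*

Numerical inequalities below hold once $C_0$ is large enough. We first check that the phases are well separated.

**LEMMA 3.2.** *For all $k\ge1$ we have $d_k\le u_k$ and $10u_k\le d_{k+1}\le\gamma L_k/4$. Hence $L_k\le U_k^{1/8}$ and $L_{k+1}\ge U_k^{5/4}$. Moreover, $L_K\ge\mathrm{tow}(H)$.*

PROOF. The choice of $D$ gives

$$10u_q=(10\Lambda)^qD\le\gamma L_1/4=d_{q+1},$$

which settles $k\le q$. For $k>q$ we use induction. Put $j=\alpha(k+1)-1$, so that $\alpha(k)\le j<k$. Then $d_k\le L_{\alpha(k)}\le U_j\le u_k$, and

$$\gamma L_k/4\ \ge\ \gamma L_{j+1}/4=d_{k+1}\ \ge\ \gamma U_j^{5/4}/4\ \ge\ 20U_j=10u_k .$$

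Finally, let $y_k=d_k/4$. Sources have $y_k\ge2$. For $k>q$ we have $y_k=(\gamma/16)e^{2y_{\alpha(k)}}\ge e^{y_{\alpha(k)}}$, because $e^{D/4}\ge16/\gamma$. Thus $L_K\ge y_K\ge\mathrm{tow}(H)$. □

PROOF OF THEOREM 3.1. We use two events:

$$\sum_{k\ge1}Z(d_k-1,L_k)\le\tfrac12,\tag{2}$$

$$|N_{i\sigma}(U_k)-N_{i\sigma}(L_k)|\le U_k^{2/3}\quad\text{for all }k,\ i\in P_k,\ \sigma=s^k_i.\tag{3}$$

By Lemmas 2.1 and 2.2(a) and the inequalities of Markov and Chebyshev, they fail with total probability at most

$$\sum_k\big(4ne^{2-d_k/2}+2U_k^{-1/3}\big).$$

This is below 0.001, since $u_k\ge d_k\ge10^{k-1}D$. Assume that both events hold. The rest of the proof is deterministic.

Let $\theta(t)$ be the time spent on stray play up to $t$. We argue up to the first time, if any, at which $\theta=1$. During stage $k$, let $m_i$ be the margin of runner $i$ toward $s^{k-1}$, and put $\hat m_i=m_i+\theta$. Stray play changes a margin at rate at most 1. Hence $\hat m_i$ is nondecreasing in any phase in which $s_i^{k-1}$ is a best response to all non-stray play.

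We maintain the following invariant at time $U_{k-1}$:

> Every runner has $\hat m_i\ge d_k$, and the members of each pair $P_j$ armed in stage $k$ have $\hat m_i\ge d_j$.

It holds for $k=1$ because the state is prepared.

*The waiting phase.* By (R1) and (R2), no $\hat m_i$ decreases, which gives claim 1. By (R3), a runner in no armed pair ends the phase with

$$\hat m_i\ge\gamma(L_k-U_{k-1}-1)\ge\gamma L_k/4\ge d_{k+1}.$$

By the disjointness of intervals, this applies to the members of a pair $P_j$ with $\alpha(j)=k$, and gives them $\hat m_i\ge\gamma L_k/4=d_j$. Members of an armed pair $P_j$ with $j>k$ retain $\hat m_i\ge d_j\ge d_{k+1}$.

*The switching phase, outside $P_k$.* By (R1) these bounds persist, which gives claim 2. Pairs armed in stage $k+1$ are disjoint from $P_k$. So the next invariant remains to be checked only for the members of $P_k$.

*The switching phase, inside $P_k$.* Let $i\in P_k$. We first show that $m_i\le u_k+1$ throughout the phase.

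If $k\le q$, then $m_i\le u_k$ at time 0. If $k>q$, put $j=\alpha(k+1)-1$. Initial margins are at most $u_q\le U_1$, so at time $U_j$ the log-odds of $i$ are at most $2U_j=u_k$ in absolute value. In either case, (R4) and (R2) show that from that time until $U_k$, non-stray play never makes $s_i^{k-1}$ strictly better than $s_i^k$. The bound follows.

Consequently $\pi_t(is_i^k)\ge e^{-u_k-3}=e^{-3}U_k^{-1/4}$ throughout the phase. By (3), each member of $P_k$ spends time at least $e^{-4}U_k^{3/4}-U_k^{2/3}$ on its new strategy.

By (R2), a member's new strategy is weakly better on all of $F_k$, and better by at least $\gamma$ when its partner plays the new strategy. Its margin toward $s^k$ at time $U_k$ is therefore at least

$$-(u_k+1)+\gamma\big(e^{-4}U_k^{3/4}-U_k^{2/3}\big)-2\ \ge\ U_k^{1/2}\ \ge\ d_{k+1}.$$

This restores the invariant.

*Stray play.* By claims 1 and 2, stray play in switching phase $k-1$ or waiting phase $k$ requires a strategy with log-odds at most $-(d_k-1)$. It also occurs by time $L_k$, so it is counted by $Z(d_k-1,L_k)$. Now (2) gives $\theta\le1/2$. Thus $\theta$ never reaches 1, and the argument applies for all time. □

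## 4. LOAD BALANCING

**THEOREM 4.1.** *For each $h\ge1$ there is a load-balancing game with $n=2^{h+2}-2$ unit jobs, each restricted to two machines. Before scaling, machine costs are affine, with slope 1 or 2 and nonnegative integer intercepts of size $O(h)$. There is a nonempty open set of initial states, with log-odds of size $2^{O(n)}$, from each of which the following holds with probability at least 0.99. Play converges to a strict pure equilibrium, but until time $\mathrm{tow}(h+1)$ two jobs each put probability at least 0.99 on machines that they eventually abandon.*

PROOF. Let $q=2^h$ and $K=2q-1$. Form a complete binary tree with leaves $1,\dots,q$, in which node $q+m$ has *odd child* $2m-1$ and *even child* $2m$. Put $\alpha(q+m)=2m-1$. The root is $K$, and $H=h+1$.

Give the root the level $\lambda_K=h+3$. An odd child has the level of its parent, and an even child has that level minus one. Node $k$ has two machines $B_k$ and $C_k$, with costs

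$$c_{B_k}(x)=\lambda_k+x-2,\qquad c_{C_k}(x)=\lambda_k+2x-3 .$$

It also has a pair of jobs $P_k=\{a_k,b_k\}$, each with an *old* and a *new* machine.

- Job $b_k$ has old machine $B_k$ and new machine $C_k$.
- Job $a_k$ has new machine $B_k$. Its old machine is $B_p$ if $k$ is the odd child of $p$, and $C_p$ if $k$ is the even child of $p$.
- The old machine of $a_K$ is private and has cost $\lambda_K+x-1$.

All jobs are runners, and in $s^0$ they use their old machines. Let $O_k$ and $E_k$ indicate that the $a$-job of the odd, respectively even, child of $k$ is on its old machine. Both are 0 at a leaf. On every $F_j$ we have $O_k\le E_k$, since the odd child moves first.

We check the relay conditions for the jobs of node $k$ on $F_j$. For $j\le k$, the old machine of $a_k$ costs it exactly $\lambda_k$.

*Case $j<k$.* The gains of $a_k$ and $b_k$ are $-O_k$ and $O_k-2E_k$, and neither is positive. At $s^{j-1}$ with $j\le\alpha(k)$, both equal $-1$. If $j\ge\alpha(k+1)$, then $O_k=E_k=0$ and both gains are 0.

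*Case $j=k$.* Here $O_k=E_k=0$. Each job's new machine is cheaper by 1 if its partner is on its new machine. Otherwise its two machines tie.

*Case $j>k$.* Both jobs pay $\lambda_k-1$. Job $b_k$ would pay $\lambda_k$ by returning. If $k$ is the root or an even child, $a_k$ would pay at least $\lambda_k$. If $k$ is the odd child of $p$, then $a_k$ would pay at least $c_{B_p}(1)=\lambda_k-1$. At $s^{j-1}$ it would pay $\lambda_k$, because exactly one of $a_p,b_p$ is then on $B_p$.

These cases establish (R1)–(R4). Dividing all costs by $h+4$ gives a $\gamma$-relay with $\gamma=1/(h+4)$. Apply Theorem 3.1 with $\Lambda=2$ and $D=O(n)$. The prepared states have nonempty interior, and their margins are at most $20^qD=2^{O(n)}$. The jobs $a_K,b_K$ keep margins at least $D-1$ toward their old machines until $L_K\ge\mathrm{tow}(h+1)$. □

## 5. THE UNIFORM START

**Preparing a relay.**
A relay with one source can be prepared by the game itself. Suppose that its runners include $M$ *starters*, who belong to no pair. A starter *leaves* if it plays its strategy in $s^0$, and *stays* otherwise. Call the remaining runners *workers*. We need the following conditions, again whatever the non-runners do.

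- **(S1)** A starter always saves at least $\gamma$ by leaving.
- **(S2)** Suppose that at least $M/10$ starters other than $i$ stay. If $i$ is a starter, it saves at most $\rho$ by leaving. If $i$ is a worker, it saves at least $\kappa$ by playing $s_i^0$.
- **(S3)** If all workers follow $s^0$, no worker has positive gain, whatever the starters do.

Call a profile *thin* if fewer than $M/8$ starters stay. Let $t_1=1/(2\rho)$. Let $t_0$ be a round boundary in $[D/\gamma,D/\gamma+1]$, or $D/\gamma$ for the replicator dynamic. Note that $\gamma\le\rho$ and $\kappa\le1$.

**LEMMA 5.1.** *There is an absolute constant $C_1$ with the following property. Suppose that (S1)–(S3) hold, that $M\ge D\ge C_1\ln(n/\gamma)$, and that $\kappa/(2\rho)\ge D+2$. From the uniform start, with probability at least 0.999:*

1. *Less than $1/2$ unit of time in $[0,t_1]$ is spent on thin profiles.*
2. *Less than one unit of time in $[t_1,t_0]$ is spent on profiles in which some worker departs from $s^0$.*
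3. *The state at $t_0$ is $(D,2/\gamma)$-prepared.*

PROOF. If every starter has margin at most 1 toward leaving, then each stays with probability at least $1/4$. By Hoeffding's inequality, a thin profile then has probability at most $e^{-M/32}$.

Let $X$ be the time in $[0,t_1]$ spent on thin profiles, counting only rounds that begin with this margin condition (for the replicator dynamic, only times at which it holds). Then $\mathbb EX\le t_1e^{-M/32}$. By Markov's inequality, with probability at least 0.999 we have $X<1/2$ and $Z(D,t_0)<1$. Assume both.

As long as $t\le t_1$ and the thin time is at most $1/2$, (S2) bounds the starters' margins by $\rho t+1/2\le1$. All of that thin time is therefore counted by $X$, which proves claim 1. At $t_1$, every worker has margin at least $\kappa(t_1-1/2)-1/2\ge D+1$.

After $t_1$, (S3) shows that a worker loses margin only while some worker departs from $s^0$. Until that time totals 1, all workers' margins are at least $D$, so it is counted by $Z(D,t_0)$. This proves claim 2, and the workers' margins at $t_0$ are at least $D$.

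By (S1), the starters' margins at $t_0$ are at least $\gamma t_0\ge D$. No margin exceeds $t_0\le2D/\gamma$. □

We take $C_1$ large enough that Theorem 3.1 applies with $q=1$ and $\Lambda=2/\gamma$. Its schedule is then measured from $t_0$.

**Cost sharing.**
We can now analyze the example from the introduction.

**THEOREM 5.2.** *For every sufficiently large $K$ there is a singleton cost-sharing game with $O(K\log K)$ players, each having two strategies, for which the following holds from the uniform start with probability at least 0.99. Play converges to a strict pure equilibrium, but at some time $t\ge\mathrm{tow}(K)$ a player can save more than $1/20$ by deviating from $\pi_t$.*

PROOF. Put $n_k=2(K-k+1)$. The hub has cost $1/x$. The members of $P_k$ choose between the hub, which they use in $s^0$, and a facility of their own with cost $1/(n_kx)$. Each of $M$ starters either stays on the hub or leaves for a facility of cost 0. Take $q=1$, $\alpha(k)=k-1$ and $\gamma=1/n^2$, where $n=M+2K$.

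On $F_k$, for $k\le K$, the hub has between $n_k-2$ and $n_k$ users. For $k>K$ it is empty.

- A member of a later pair $P_j$ pays at most $1/n_j$, which is its cost for leaving alone. At $s^{k-1}$ it pays less by at least $1/(2K^2)$.
- A member of an earlier pair $P_j$ pays $1/(2n_j)$, and would pay at least $1/n_j$ on the hub.
- A member of $P_k$ is indifferent at $s^{k-1}$. At $s^k$ it pays $1/(2n_k)$, and would pay $1/(n_k-1)$ on the hub.
- A starter always saves at least $1/n$ by leaving.

So (R1)–(R3) and (S1) hold, and (R4) is vacuous. The height is $K$.

Starters only make the hub cheaper, which gives (S3). If $M\ge80K$, then (S2) holds with $\rho=10/M$ and $\kappa=1/(8K)$, since a worker off the hub pays at least $1/(4K)$. Choose $D=\lceil C\ln K\rceil$ for a large constant $C$, and $M=200KD$. For large $K$, Lemma 5.1 and Theorem 3.1 apply, and play converges to $s^K$.

Let $t$ be the first time in switching phase $K$ at which both members of $P_K$ have nonnegative log-odds of leaving the hub. Then $t\ge\mathrm{tow}(K)$, and one member has log-odds exactly 0. Under $\pi_t$, this player uses the hub with probability at least $1/(1+e)$, and its partner leaves with at least that probability. All other players follow $s^K$ with probability $1-o(1)$.

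On $F_K$, leaving saves the first player $3/4$ if its partner leaves, and 0 otherwise. Leaving with certainty therefore saves it at least $\frac34(1+e)^{-2}-o(1)>1/20$. □

## 6. A TOWER OF EXPONENTIAL HEIGHT

**THEOREM 6.1.** *For every sufficiently large $h$ there is a congestion game with $O(h)$ two-strategy players and polynomially many facilities, whose costs before scaling are nonnegative, nondecreasing, $O(h)$-bit integers. From the uniform start, with probability at least 0.99:*

1. *Play converges to a strict pure Nash equilibrium.*
2. *At every time $t\le\mathrm{tow}(2^h-1)$, the expected social cost under $\pi_t$ is at least $2^h$ times the social cost of every pure Nash equilibrium.*

We specify the game through its potential. Potential games can always be realized as congestion games [10], but we need a realization that is small and monotone.

**Building a potential from facilities.**
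Identify each player with a $\{0,1\}$ variable. A *literal* is a variable or its complement. Three kinds of terms can be added to the potential, up to an additive constant.

- *A term $c\,y_1\cdots y_\ell$*, with $c>0$ and literals of distinct players. Use one facility, taken by each of these players when its literal is 1. Its cost is $c$ at load $\ell$ and 0 below.
- *A term $-c\,y_1\cdots y_\ell$.* Apply the first construction to the identity $1-y_1\cdots y_\ell=\sum_i y_1\cdots y_{i-1}(1-y_i)$.
- *A term $-c\,(y_1\oplus\cdots\oplus y_\ell)$.* Use one facility with the nonnegative, nondecreasing cost $c((-1)^x+2x)$. It contributes the desired term plus $2c(\sum_i y_i+\sum_{i<j}y_iy_j)$. Cancel this surplus with the second construction.

**The counter.**
Let $K=2^h-1$. The rank of a word $g\in\{0,1\}^h$ in the reflected Gray code is

$$\mathrm{rk}(g)=\sum_{j=1}^h2^{j-1}(g_j\oplus\cdots\oplus g_h).$$

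Let $g^0=0,g^1,\dots,g^K$ be the words in order of rank. Consecutive words differ in one bit, and consecutive steps change different bits. Flipping bit $j$ complements the lowest $j$ binary digits of the rank. So two words that differ only in bit $j$ are consecutive exactly when $j=1$, or when $g_{j-1}=1$ and $g_l=0$ for all $l<j-1$.

The workers are $a_1,\dots,a_h,b_1,\dots,b_h$. The starters are $z_1,\dots,z_M$, where 1 means staying and $M\le h^2$ will be chosen below. There are three non-runners $w,v_0,v_1$. Put $\delta_j=a_j(1-b_j)+(1-a_j)b_j$ and

$$V=\sum_{j<l}\delta_j\delta_l+\sum_{j\ge2}\delta_j\Big(1-a_{j-1}+\sum_{l<j-1}a_l\Big).$$

Then $V=0$ if the words $a,b$ are equal or consecutive, and $V\ge1$ otherwise. Let $G$ be the set of profiles with $a=b=g^K$ and $z=0$. Define

$$\Phi_0=-2\,\mathrm{rk}(a)-2\,\mathrm{rk}(b)+2\sum_j\delta_j+2^{h+3}V+\sum_m z_m+w\,\mathbf 1_G .$$

Realize $\Phi_0$ as above, and let $Q=2^{O(h)}$ be an integer bound on the social cost arising from its facilities. Their costs are nonnegative and nondecreasing, so $Q$ also bounds the range of $\Phi_0$.

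Set $R=40\cdot2^hQ$ and $A=2^hR$. The full potential is

$$\Phi=\Phi_0+A\,\mathbf 1[z\ne0]\Big(v_0+v_1+\sum_j(a_j+b_j)\Big)+R\big[(1-v_0)(1-v_1)+4v_0w+4v_1(1-w)\big].$$

We realize the two new parts by facilities of the first kind only, using $\mathbf 1[z\ne0]=\sum_m z_m\prod_{l<m}(1-z_l)$.

One can read $v_j=1$ as a bet that $w=j$. A correct bet removes a large cost, but neither bet is worth making while $w$ is close to uniform.

Finally, multiply all costs by a factor $\gamma=2^{-O(h)}$ that brings the players' costs into $[0,1]$. In particular $\gamma A\le1$. Choose $M=D=\lceil Ch\rceil$, with the constant $C$ large enough that $D\ge C_1\ln(n/\gamma)$.

**LEMMA 6.2.** *The profiles $s^k=(a=b=g^k,\ z=0)$ form a $\gamma$-relay of height $K$, with $q=1$ and $\alpha(k)=k-1$. The hypotheses of Lemma 5.1 hold with $\rho=\gamma$ and $\kappa=\gamma A/2$. Every pure equilibrium has social cost at most $\gamma Q$.*

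PROOF. We work in unscaled units. Leaving saves a starter 1 through $\sum_m z_m$. It can cost the starter 1 through $w\mathbf 1_G$, but in that case it also saves at least $A$, because $g^K\ne0$. This gives (S1).

If another starter stays, the saving is exactly 1. If any starter stays, a worker saves at least $A-Q\ge A/2$ by playing 0. This gives (S2), with $\kappa/(2\rho)=A/4\ge D+2$.

Now let $z=0$, so that the workers' gains are determined by $\Phi_0$. Apart from the term $w\mathbf 1_G$, its value is:

- $-4k$ at $s^k$;
- $-4(k-1)$ at the two *midpoints* of step $k$, where $\{a,b\}=\{g^{k-1},g^k\}$;
- at least 4 elsewhere.

From a midpoint of step $k$, a switch by a worker outside $P_k$ makes $V\ge1$. From $s^k$, a switch by a member of $P_{k+1}$ leaves the potential unchanged. A switch by any other worker raises it by at least 3, even allowing for $w\mathbf 1_G$. Together with (S1) and the bound for $z\ne0$, these facts give (R1)–(R3) and (S3). Condition (R4) is vacuous. The interval condition holds because consecutive pairs are disjoint.

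In a pure equilibrium $z=0$, by (S1). If $w=0$, then $v_1=0$ is strictly better for $v_1$, and then $v_0=1$ is strictly better for $v_0$. The case $w=1$ is symmetric. In both cases, all facilities outside $\Phi_0$ cost nothing. □

PROOF OF THEOREM 6.1. Assume the conclusions of Lemma 5.1 and Theorem 3.1, and that of Lemma 2.2(b) for player $w$. The runners converge to $s^K$.

Put $T=t_0+L_K\ge\mathrm{tow}(K)$. The time spent on $G$ before $T$ is at most 2. Indeed, such play is thin before $t_1$, has a departing worker between $t_1$ and $t_0$, and is stray between $t_0$ and $T$.

It remains to follow the three non-runners. Write $r=\gamma R$, so that $r\le2^{-h}$. Let $y$ be the log-odds of $w=0$, and let $m_j$ be the log-odds of $v_j=0$. By (1),

$$\dot y=\gamma\mu_t(G)+4r\big[\mu_t(v_0=1)-\mu_t(v_1=1)\big],\tag{4}$$

$$\dot m_j=\gamma A\,\mu_t(z\ne0)+r\big[4\mu_t(w=1-j)-\mu_t(v_{1-j}=0)\big].\tag{5}$$

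Define

$$\psi(t)=\gamma A\min(t,t_1)+rt/2-2 .$$

Suppose that $\pi_\tau(w=1-j)\ge0.4$ for all $\tau\le t$. By Lemma 2.2(b), the bracket in (5) integrates to at least

$$4(0.4t-t/40-200)-t=t/2-800 .$$

By Lemma 5.1, the time spent on $z\ne0$ is at least $\min(t,t_1)-1/2$. Since $\gamma A\le1$ and $800r\le1$, we obtain $m_j(t)\ge\psi(t)$. Log-odds of at least $-1/3$ give probability at least 0.4, so

$$y\ge-\tfrac13\text{ on }[0,t]\ \Rightarrow\ m_1(t)\ge\psi(t),\qquad y\le\tfrac13\text{ on }[0,t]\ \Rightarrow\ m_0(t)\ge\psi(t).\tag{6}$$

To bound the influence of the bets on $w$, let

$$Y=\sum_{j=0,1}\int_0^\infty\mu_t(v_j=1)\,\mathbf 1[m_j(t)\ge\psi(t)]\,dt .$$

Since $\gamma At_1=A/2$, Lemma 2.1 gives the unconditional bound

$$\mathbb E[4rY]\le8e^3\big(R/A+2e^{-A/2}\big)=o(1).$$

For large $h$, we therefore have $4rY\le1/10$ with probability at least 0.999. Assume this too. Our four assumptions fail with total probability at most 0.004.

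*Before time $T$.* As long as $y\ge-1/3$, (6) shows that $Y$ counts all the time spent on $v_1=1$. Then (4) gives $y\ge-1/10$. By continuity, $y\ge-1/10$ and $m_1\ge\psi$ hold forever. In the same way, $y\le1/10+2\gamma<1/3$ and $m_0\ge\psi$ hold throughout $[0,T]$.

Thus $m_0,m_1\ge-2$ on $[0,T]$. The facility for the term $R(1-v_0)(1-v_1)$ alone contributes expected social cost at least

$$2r(1+e^2)^{-2}\ \ge\ r/40\ =\ 2^h\gamma Q .$$

With Lemma 6.2, this proves claim 2.

*The limit.* After time $t_0+U_K$, at most half a unit of time is spent outside $G$. The total time spent on $v_1=1$ is at most $Y$, which is finite. So (4) gives $y\to\infty$. We also have $m_1\ge\psi\to\infty$.

By Lemma 2.2(b), the time spent on $w=1$ up to $t$ is then at most $t/40+o(t)$. The total time spent on $z\ne0$ is finite. Hence (5) gives

$$m_0(t)\le r\big(t/10-t+o(t)\big)\to-\infty .$$

Play therefore converges to $s^K$ with $w=0$, $v_0=1$ and $v_1=0$. The runners strictly prefer their strategies there by (R3), and the other three players do so by inspection of $\Phi$. This proves claim 1. □
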